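# Pool Size and Fragment Order in Part-Based Feature Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature synthesis replaces the training of part filters by selection from a pool of features built from image fragments. We ask how rich the pool must be in order to reproduce every part-based detector that has margin $\gamma$ on windows with $n$ locations. For every small fixed $\gamma$ and all large $n$, the worst-case answer is $n^{\Theta(1/\gamma^2)}$ features or $\Theta(1/\gamma^2)$ fragments per feature. Random templates attain the first bound, up to logarithmic factors in the sample size, and signed sums of fragments attain the second. Our main result is the matching lower bound, which allows arbitrary bounded operators fixed before the data are seen. Below both thresholds, there are noiseless tasks on which every feature has correlation $n^{-\Omega(1/\gamma^2)}$ with the label, so no linear classifier has a larger normalized margin. The same holds for every fixed bounded kernel and for generators guided only by rounded label correlations. When $n$ is a large enough polynomial in $1/\gamma$, we obtain the exponent $\gamma^{-2+\delta}$ for any $\delta>0$. The lower bounds do not cover features fitted to the whole training set.

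**Key words:** Part-based detection, Feature synthesis, Max pooling, Margin lower bounds

## 1 Introduction

A part-based detector applies several filters to an image window, keeps the best response of each, and adds the results. The maximum makes the filters difficult to train. One approach accepts the resulting non-convex problem [2]. Another prepares many candidate features and leaves the choice to a linear classifier [3].

Bar-Hillel, Levi, Krupka and Goldberg [1] developed the second approach into *feature synthesis*. They sample fragments from training images, apply localization, refinement, AND and OR operators, and prune the results by predicted SVM weights. Their analysis concerns the pruning. It leaves open whether the generated pool contains a good classifier whenever a good part-based detector exists. They suggest adding more operators, so it is natural to ask how much any choice of operators can achieve.

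We answer this question for detectors with a fixed margin $\gamma$ and a large number $n$ of locations. Two simple pools are sufficient. One consists of about $n^{O(1/\gamma^2)}$ random templates. The other consists of signed sums of $O(1/\gamma^2)$ training fragments.

Our main contribution is that neither pool can be improved beyond the constant in the $O(\cdot)$. Take any $n^{c/\gamma^2}$ operators, each an arbitrary bounded function of the window and of $c/\gamma^2$ fragments, where $c$ is a small absolute constant. Then there is a task, separated with margin $\gamma$ by at most $1/\gamma^2$ parts, on which no choice of fragments gives a feature with correlation above $n^{-c/\gamma^2}$. In this sense, max pooling of random templates is an optimal data-independent representation for part-based detection.

These are worst-case statements. The descriptors are constructed, their dimension grows with $n$, and we make no claim about natural images.

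### 1.1 Overview and related work

The statistical cost of max pooling is mild: its dependence on $n$ is logarithmic [4]. Gradient training is understood under assumptions on the data [5]. Our question is the distribution-free cost of making the model linear. Limits of linear embeddings have a long history [6, 7]. For ReLU networks, which correspond to $n=2$, a kernel of complexity $2^{O(1/\gamma)}$ suffices [8]. One might therefore expect $n^{O(1/\gamma)}$ in general. We show that the correct exponent is quadratic.

Our upper bounds use standard ideas. These are random projection [9] in the form of a well-correlated Gaussian vector [10], sampling from a voting classifier [11], and the perceptron argument [12].

The lower bound uses Sherstov's pattern matrix method [13], which turns two locally indistinguishable distributions into tasks that are uncorrelated with any fixed feature. We reprove the form we need. In our encoding, the classical distributions for the OR function [14, 15] give only an exponent of order $1/\gamma$. Sherstov's theorem on the approximate degree of DNF formulas [16] gives $\gamma^{-2+\delta}$, and we use it for polynomial $n$.

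For the exact exponent we give a self-contained construction. Following Bogdanov, Ishai, Viola and Williamson [17], we secret-share each input bit of an OR among a group of cells. A part response changes little when a single cell changes, so the sharing must also have large Hamming distance. Polynomial sharing [18] along the parabolas of a finite plane provides both privacy and distance. The gain in margin then cancels the cost in locations of using large groups. Finally we remove label noise by combining several copies, in the spirit of gap amplification for threshold degree [19].

Section 2 defines the pools, Section 3 presents the construction and the results, and Section 4 discusses what remains open.

## 2 Part based feature pools

**Windows and parts.** A window $I$ is a nonempty list of at most $n$ descriptors in the unit ball of $\mathbb R^d$, where $n\ge2$. The response of a template $w$ is
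$$h_w(I)=\max_{x\in I}w\cdot x .$$
This is the GlobalMax feature of [1]. A *detector* is a function
$$F(I)=\sum_{i=1}^K\beta_i h_{w_i}(I)-\theta,\qquad \|w_i\|=1,\quad \sum_i|\beta_i|=1 .$$

**Tasks.** A *task* $D$ is a finitely supported distribution on pairs $(I,y)$ with $y\in\{-1,1\}$. It is *balanced* if $\mathbb E y=0$. It is *$\gamma$-separable* if some detector has $yF(I)\ge\gamma$ on its whole support. Throughout, $0<\gamma\le1$. A *fragment* is a descriptor that occurs in some window of the support.

**Features and margins.** A feature is any function from windows to $[-1,1]$. A pool *achieves margin* $\gamma'$ if some combination of its features satisfies $y(\sum_i v_i\phi_i(I)-\theta)\ge\gamma'$ on the support, with $\|v\|_1\le1$. We write $\bar h_r$ for $h_r$ clipped to $[-1,1]$.

**Operators.** An *operator of order $s$* is any function $\Phi(r_1,\dots,r_s;I)\in[-1,1]$. It produces one feature for each $s$-tuple of fragments. Order zero means a fixed feature. Different settings of a parameter, such as a threshold or a preferred location, count as different operators.

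In this terminology, the HoG features of [1] have order zero. The GlobalMax, sigmoid, localized and subpart features have order one. The order of an AND or OR of these is the number of fragments it involves. LDA and cue-integration features are fitted to all training images and need not have small order.

**Predicted weights.** Write
$$\operatorname{cor}_D(\phi)=\mathbb E_D[y\phi(I)] .$$
We use the same notation for vector-valued $\phi$. Suppose $D$ is balanced and a working set of $M$ features has correlations at most $\epsilon$ in absolute value. For $\lambda>M\epsilon$, the SVM objective
$$\tfrac\lambda2\|v\|_2^2+\mathbb E[1-y(v\cdot\phi-\theta)]_+$$
is minimized at $v=\operatorname{cor}_D(\phi)/\lambda$, $\theta=0$. Indeed, all examples are then strictly inside the margin and the gradient vanishes. The predicted weight of a new feature is therefore its correlation divided by $\lambda$. So until a correlated feature is found, weight prediction reports only correlations.

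## 3 Tasks that hide from every pool

The construction has two layers. The first is a *scheme*, which consists of:

- a finite abelian group $\Sigma$;
- $m$ cells, divided into blocks of $m_0$ cells each;
- for each block, a nonempty set of *patterns* $(S,\sigma)$, where $S$ is a set of exactly $k$ cells of the block and $\sigma\in\Sigma^S$;
- two distributions $\mu_+,\mu_-$ on $\Sigma^m$.

The *agreement* of $z\in\Sigma^m$ in a block $B$ is
$$A_B(z)=\max_{(S,\sigma)\text{ of }B}\big|\{i\in S:z_i=\sigma_i\}\big| .$$
The scheme is *$j$-private* if $\mu_+$ and $\mu_-$ have the same marginal on every set of fewer than $j$ cells.

The second layer hides $z$ in a large table and turns the table into a window. Fix an integer $b\ge1$ and orthonormal vectors $e_{i,p,u}$, indexed by $i\in[m]$, $p\in[b]$ and $u\in\Sigma$. Each *key* $a=(p,u)\in[b]^m\times\Sigma^m$ defines a task $D_a$.

**Algorithm 1** Sampling from $D_a$

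1. Draw $y\in\{-1,1\}$ uniformly, and draw $z\sim\mu_y$.
2. Form a table $T\in\Sigma^{m\times b}$. Set $T_{i,p_i}=z_i-u_i$, and draw all other entries independently and uniformly.
3. For every pattern $(S,\sigma)$ and every $p'\in[b]^S$, form the unit descriptor
$$k^{-1/2}\sum_{i\in S}e_{i,\;p'_i,\;\sigma_i-T_{i,p'_i}} .$$
4. Return $y$ and the list $I(T)$ of these descriptors, in a fixed order.

The map $T\mapsto I(T)$ does not depend on the key. The template of block $B$ is the unit vector
$$w_{a,B}=m_0^{-1/2}\sum_{i\in B}e_{i,p_i,u_i}.$$
We abbreviate $\operatorname{cor}_{D_a}$ to $\operatorname{cor}_a$. Expectations over $a$ are uniform.

**Lemma 1.** *Consider a $j$-private scheme whose patterns use $P$ distinct sets $S$.*

1. *All descriptors come from one set of at most $P(b|\Sigma|)^k$ vectors, and none is repeated within a window.*
2. *$h_{w_{a,B}}(I(T))=A_B(z)/\sqrt{km_0}$, where $z_i=T_{i,p_i}+u_i$.*
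3. *Every map $\phi$ from windows to the unit ball of a Hilbert space satisfies $\mathbb E_a\|\operatorname{cor}_a(\phi)\|^2\le b^{-j}$.*

Since $n$ is roughly $b^k$, the exponent of $n$ is roughly $j/k$. If the agreement differs between the classes by $\Omega(k)$, the margin is of order $\sqrt{k/m_0}$. The exponent $1/\gamma^2$ therefore follows if we also have $j=\Omega(m_0)$. The next lemma provides both properties.

**Lemma 2.** *For every prime $q\ge11$ there is a $(q^2/22)$-private scheme with $q$ blocks and*
$$m_0=q^2,\qquad k=q,\qquad |\Sigma|=q^{q^2},\qquad P=q^4 .$$
*On the support of $\mu_+$, every block has agreement $q$. On the support of $\mu_-$, at least $7q/8$ blocks have agreement less than $q/2$.*

### 3.1 Theoretical Analysis

We first give the sufficient pools, then the hard tasks, and then the consequences for feature synthesis. All proofs are in the appendix.

**Sufficient pools:** One can use either many templates or many fragments per template.

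**Theorem 1.** *Let $D$ be a $\gamma$-separable task whose support has size $L$.*

*(a) There is a random pool of $n^{O(1/\gamma^2)}\ln^2(3L)$ features $\bar h_r$ with independent Gaussian templates, whose law depends only on $n,d,\gamma,L$, with the following property. With probability at least $0.9$, some $O(\ln(3L)/\gamma^2)$ of its features achieve margin $\gamma/2$.*

*(b) The features $\bar h_r$ with $r=\frac\gamma2(\pm r_1\pm\dots\pm r_s)$, where the $r_i$ are fragments and $s\le4/\gamma^2$, achieve margin $\gamma/2$.*

Part (b) uses $O(1/\gamma^4)$ operators, one for each number of plus signs and minus signs.

**Hard tasks:** Call a finite family $(D_a)$ of balanced tasks *$Q$-hard* if all its descriptors come from one *vocabulary* of at most $n$ vectors, and
$$\mathbb E_a\|\operatorname{cor}_a(\phi)\|^2\le Q^{-5}\tag{1}$$
for every map $\phi$ from windows to the unit ball of a Hilbert space.

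**Theorem 2.** *There is an absolute constant $c>0$ such that for all $\gamma\le1/32$ and $n\ge\exp(\gamma^{-7})$ there is a $Q$-hard family with*
$$Q=n^{c/\gamma^2},$$
*in dimension $d\le n$. Each of its tasks is separated with margin $\gamma$ by a detector with at most $1/\gamma^2$ parts and equal positive weights.*

A small loss in the exponent allows much smaller windows.

**Theorem 3.** *For every $\delta>0$ there are $C,\gamma_0>0$ such that for all $\gamma\le\gamma_0$ and $n\ge\gamma^{-C}$ there is a $Q$-hard family of $\gamma$-separable tasks with $Q=n^{\gamma^{-2+\delta}}$.*

**Consequences for synthesis:** Because the vocabulary is small, Eq. 1 also controls fragments chosen after the labeled data are seen.

**Theorem 4.** *Let $(D_a)$ be a $Q$-hard family of $\gamma$-separable tasks, with $Q\ge1$.*

*(a) Fix at most $Q$ operators of order at most $\log_nQ$. For all but a $1/Q$ fraction of the tasks, every feature they produce, from any fragments, has $|\operatorname{cor}_a|\le1/Q$. On those tasks the pool achieves no margin above $1/Q$. Every linear classifier over it with weights $v$ has expected hinge loss at least $1-\|v\|_1/Q$.*

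*(b) Fix a kernel $\mathcal K$ with $\mathcal K(I,I)\le1$. For all but a $1/Q$ fraction of the tasks, no unit-norm classifier in its feature space has margin above $1/Q$.*

*(c) Let a randomized generator run for at most $Q$ rounds. In each round it names an operator of order at most $\log_nQ$. It is told the resulting correlation for every tuple from the vocabulary, rounded to the nearest multiple of $3/Q$, and nothing else. With probability at least $1-1/Q$ over the task and its own coins, all answers are zero and the conclusions of (a) hold for the operators it has named.*

*(d) Suppose a linear space of real functions on windows approximates every $h_w$ with $\|w\|=1$ uniformly within $\gamma/2$. Then its dimension is at least $\gamma Q^{5/2}/4$. No bound on the coefficients is assumed.*

The tasks of Theorem 2 have at most $2^n$ windows, so Theorem 1(a) handles them with $n^{O(1/\gamma^2)}$ features. Thus, for $n\ge\exp(\gamma^{-7})$, Theorems 1, 2 and 4 determine both the exponent of the pool size and the fragment order up to absolute constants. Part (c) is a lower bound for correlational statistical queries [20].

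**Pools that know the unlabeled distribution:** In Theorems 2 and 3 the distribution of the windows may depend on the key. A generator could exploit this without using labels. Against such generators we have only the following weaker bound, which is the classical parity argument [21].

**Theorem 5.** *For $m\ge1$ and $n\ge2m$ there is a family of balanced $(2^{-m}/\sqrt m)$-separable tasks, all with the same distribution of windows, such that every feature satisfies $\mathbb E_a\operatorname{cor}_a(\phi)^2\le\lfloor n/2m\rfloor^{-m}$.*

## 4 Conclusions and Future Work

For a fixed margin and large windows, representing all part-based detectors with a usable margin takes $n^{\Theta(1/\gamma^2)}$ predetermined operators or $\Theta(1/\gamma^2)$ fragments per feature. In the worst case, no design of low-order operators improves on random templates beyond the constant in the exponent. Rounded label correlations do not help a generator find better operators.

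The main remaining question concerns features fitted to the whole data, such as the LDA refinement of [1]. For pools that know the unlabeled distribution, Theorems 1 and 5 place the exponent between $\Omega(\log(1/\gamma))$ and $O(1/\gamma^2)$, and we have not closed this gap. For agnostic learning of disjunctions, label-independent statistics are known to help [22]. It also remains to remove the $\delta$ in Theorem 3, and to treat classifiers whose margin is arbitrarily small.

## Appendix

### Proofs

**Lemma 1:**

*Proof.* (1) A descriptor is determined by $S$ and by one pair in $[b]\times\Sigma$ for each cell of $S$. Given $T$, it in turn determines $(S,\sigma,p')$, so there are no repetitions.

(2) Descriptors of other blocks are orthogonal to $w_{a,B}$. For a descriptor of $B$, the inner product is $(km_0)^{-1/2}$ times the number of cells $i\in S$ with $p'_i=p_i$ and $\sigma_i-T_{i,p_i}=u_i$. The second condition says $\sigma_i=z_i$. For each pattern, the count is largest when $p'=p|_S$. Maximizing over patterns gives the claim.

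(3) Let $\psi=\frac12|\Sigma|^m(\mu_+-\mu_-)$, and write $T_p=(T_{i,p_i})_{i\in[m]}$. Given $y$, the table has density $|\Sigma|^m\mu_y(T_p+u)$ with respect to the uniform distribution. Hence, with $T$ uniform,
$$\operatorname{cor}_a(\phi)=\mathbb E_T\big[\psi(T_p+u)\,\phi(I(T))\big].$$

Expand $\psi=\sum_\chi\hat\psi(\chi)\chi$ in the characters of $\Sigma^m$, complexifying the Hilbert space if necessary. Let $|\chi|$ be the number of coordinates on which $\chi$ is nontrivial. We have $|\hat\psi(\chi)|\le\mathbb E|\psi|\le1$. Privacy gives $\hat\psi(\chi)=0$ for $|\chi|<j$. Since $\chi(T_p+u)=\chi(T_p)\chi(u)$, orthogonality in $u$ yields
$$\mathbb E_u\|\operatorname{cor}_a(\phi)\|^2\le\sum_{|\chi|\ge j}\big\|\mathbb E_T[\chi(T_p)\,\phi(I(T))]\big\|^2 .$$

The function $T\mapsto\chi(T_p)$ is a character of $\Sigma^{m\times b}$. It determines $\chi$, and it determines $p_i$ at each of the $|\chi|$ nontrivial coordinates. After averaging over $p$, each character of $\Sigma^{m\times b}$ therefore appears on the right with total weight at most $b^{-j}$. By Parseval's identity, the average is at most $b^{-j}\,\mathbb E_T\|\phi(I(T))\|^2\le b^{-j}$. ∎

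**Lemma 2:**

*Proof.* Put $t=\lfloor q/8\rfloor\ge1$ and $\rho=(q-1)/2$.

*Bits in one block.* Let $x_i=1+7qi^2$ for $0\le i\le t$. These integers lie in $[1,q^3]$. By Lagrange interpolation, every real polynomial $g$ of degree at most $t$ satisfies
$$g(0)=\sum_{i=0}^tc_i\,g(x_i),\qquad c_i=\prod_{l\ne i}\frac{x_l}{x_l-x_i}.\tag{2}$$
Here $c_0>0$. For $i\ge1$,
$$|c_i|=\frac1{7qi^2}\prod_{\substack{1\le l\le t\\ l\ne i}}\Big(1+\frac1{7ql^2}\Big)\frac{l^2}{|l^2-i^2|}\le\frac4{7qi^2}.$$
The inequality holds because the factors in parentheses have product at most 2, while
$$\prod_{\substack{1\le l\le t\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le2 .$$
Write $c_i^\pm=\max(\pm c_i,0)$. It follows that $\eta=\sum_ic_i^-\le\frac4{7q}\cdot\frac{\pi^2}6<\frac1q$. By Eq. 2,
$$\frac{\sum_ic_i^+\delta_{x_i}}{1+\eta}\qquad\text{and}\qquad\frac{\delta_0+\sum_ic_i^-\delta_{x_i}}{1+\eta}$$
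are probability distributions with equal moments up to order $t$.

Define $\nu_+$ and $\nu_-$ on $\{0,1\}^{q^3}$ by drawing a weight from the first or the second distribution, respectively, and then a uniform string of that weight. The probability of any assignment to at most $t$ coordinates is a polynomial of degree at most $t$ in the weight. So $\nu_+$ and $\nu_-$ agree on every set of at most $t$ coordinates. Moreover, $\nu_+$ never gives the zero string, and
$$\nu_-=(1-1/q)\,\delta_0+(1/q)\,\nu'$$
for some distribution $\nu'$.

*Bits in all blocks.* Index the blocks by $\xi\in\mathbb F_q$. For a positive example, give each block an independent string from $\nu_+$. For a negative example, draw a uniform monic polynomial $Z$ of degree $t$ over $\mathbb F_q$. Give block $\xi$ an independent string from $\nu'$ if $Z(\xi)=0$, and the zero string otherwise.

The values of $Z$ at any $t$ points are independent and uniform. Thus any $t$ blocks of a negative example are independent with law $\nu_-$. Consequently, any set of at most $t$ bits, from any blocks, has the same law in both classes. A positive example has no zero block. A negative example has at least $q-t\ge7q/8$ zero blocks, since $Z$ has at most $t$ roots.

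*Sharing.* The cells of a block are the points of $\mathbb F_q^2$. A *curve* is the graph of a polynomial of degree at most 2. Each block has $q^3$ curves of $q$ points each, and each point lies on $q^2$ curves. Two distinct curves share at most two cells, and curves of different blocks share none.

Index the bits of a block by its curves. For each curve $S$, with bit $G_S$, draw independently a polynomial
$$f_S(X)=G_SX^\rho+(\text{a uniform polynomial of degree less than }\rho)$$
over $\mathbb F_q$. Each cell $(x,x')\in S$ receives the share $f_S(x)$. The value $z_i$ of a cell is the vector of its $q^2$ shares, an element of $\Sigma=\mathbb F_q^{q^2}$. This defines $\mu_+$ and $\mu_-$.

The patterns are the pairs $(S,\sigma)$ in which $S$ is a curve and the components of $\sigma$ belonging to $S$ are the values of a monic polynomial of degree $\rho$. The other components of $\sigma$ are arbitrary. There are $q^4$ curves in total.

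*Agreement.* If some $G_S=1$, then $(S,z|_S)$ is a pattern and the block has agreement $q$. If the block is zero, each of its polynomials $f_S$ has degree less than $\rho$. Such a polynomial agrees with a monic polynomial of degree $\rho$ in at most $\rho<q/2$ points.

*Privacy.* Let $J$ be a set of fewer than $q^2/22$ cells. Call a curve *exposed* if $J$ contains more than $\rho$ of its points, and hence more than $q/2$. If $t+1$ curves were exposed, inclusion–exclusion would give
$$|J|\ge(t+1)\frac q2-2\binom{t+1}2=(t+1)\Big(\frac q2-t\Big)\ge\frac{3q^2}{64}>\frac{q^2}{22}.$$
So at most $t$ curves are exposed.

On any other curve, the shares held by $J$ are at most $\rho$ values of $f_S$. They are independent and uniform whatever the bit is. The polynomials of different curves are independent given the bits. Thus the conditional law of $z|_J$ given all bits depends only on the bits of the exposed curves. Those bits have the same law in both classes. ∎

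**Theorem 1:**

*Proof.* Let $F=\sum_i\beta_ih_{w_i}-\theta$ have margin $\gamma$. Since $|h_{w_i}|\le1$, clipping never increases the error of an approximation to $h_{w_i}$.

(a) Put $\tau=4(1+\sqrt{2\ln2n})/\gamma$. Use templates $r=g/\tau$, where $g$ is a standard Gaussian vector. Call $r$ *good* for a unit vector $w$ if $g\cdot w\in[\tau,\tau+1]$. The probability $p_0$ of this event does not depend on $w$, and
$$p_0\ge(2\pi)^{-1/2}e^{-(\tau+1)^2/2}=n^{-O(1/\gamma^2)} .$$
Conditioning on it does not affect the component $g^\perp$ orthogonal to $w$. So for every window,
$$\mathbb E\big[\,|\bar h_r(I)-h_w(I)|\ \big|\ r\text{ good}\,\big]\le\frac{1+\mathbb E\max_{x\in I}|g^\perp\cdot x|}\tau\le\frac\gamma4 .$$

Let $M=\lceil32\ln(40L)/\gamma^2\rceil$. The pool consists of $M$ groups of $\lceil\ln(20M)/p_0\rceil$ templates each. For the analysis, draw for each group an independent index $i$ with probability $|\beta_i|$, and select the first template of the group that is good for $w_i$. All groups contain such a template with probability at least $0.95$. As $p_0$ does not depend on $w$, conditioning on this event does not change the law of the indices.

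Under this conditioning, the $M$ terms $\operatorname{sign}(\beta_i)\bar h_r(I)$ are independent and lie in $[-1,1]$. Their common mean is within $\gamma/4$ of $F(I)+\theta$. By Hoeffding's inequality and a union bound, their average is within $\gamma/2$ of $F(I)+\theta$ on all $L$ windows, except with probability $2Le^{-M\gamma^2/32}\le0.05$. Subtracting $\theta$ gives margin $\gamma/2$.

(b) Fix a part $w$ and start with $r=0$. While some fragment $x$ has $|(w-r)\cdot x|>\gamma/2$, add $\pm\frac\gamma2x$ to $r$, with the sign of $(w-r)\cdot x$. Each step lowers $\|w-r\|^2$ by at least $\gamma^2/4$, so there are at most $4/\gamma^2$ steps. At the end, $|\bar h_r-h_w|\le\gamma/2$ on the support. Replace every part of $F$ in this way. ∎

**Theorem 2:**

*Proof.* By Bertrand's postulate there is a prime $q$ with
$$\frac1{128\gamma^2}<q\le\frac1{64\gamma^2}.$$
Since $\gamma\le1/32$, we have $q\ge11$. The assumption on $n$ gives $n\ge q^{4q^3}$. Apply Lemma 1 to the scheme of Lemma 2, with
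$$b=\lfloor n^{1/(2q)}\rfloor\ge n^{1/(3q)} .$$
The vocabulary, and hence each window, has size at most $q^4q^{q^3}b^q\le\sqrt n\cdot\sqrt n=n$. The dimension $q^3q^{q^2}b$ is also at most $n$.

By Lemma 1(2), a block with agreement $A$ has response $Aq^{-3/2}$. The average of the $q$ responses is therefore $q^{-1/2}$ on every positive example. On every negative example it is at most
$$\Big(\frac78\cdot\frac12+\frac18\Big)q^{-1/2}<\frac34q^{-1/2}.$$
The threshold $\theta=\frac78q^{-1/2}$ gives margin at least $q^{-1/2}/8\ge\gamma$.

Finally, Lemma 1(3) gives
$$\mathbb E_a\|\operatorname{cor}_a(\phi)\|^2\le b^{-q^2/22}\le n^{-q/66}\le n^{-1/(8448\gamma^2)} .$$
This implies Eq. 1 with $c=2\cdot10^{-5}$. ∎

**Theorem 3:**

*Proof.* We may assume $\delta<1$. We use the following theorem of Sherstov [16]. For every $\delta'>0$ there is a constant $k$ such that, for every $\ell$, some DNF $f:\{0,1\}^\ell\to\{0,1\}$ of width at most $k$ has approximate degree $\Omega(\ell^{1-\delta'})$. Here the approximate degree is the least degree of a real polynomial that is pointwise within $1/3$ of $f$.

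Take $\delta'=\delta/4$, $m_0=\lfloor1/(36k\gamma^2)\rfloor$ and $\ell=m_0-1$. Let $j\le m_0$ be the approximate degree of $f$. By linear programming duality, there are distributions $\nu_\pm$ on $\{0,1\}^\ell$ that agree on every set of fewer than $j$ coordinates and satisfy
$$\mathbb E_{\nu_+}f-\mathbb E_{\nu_-}f\ge2/3 .$$

Let $\Sigma=\mathbb Z_2$. A block consists of the $\ell$ variables and one extra cell whose value is always 0. Expand the terms of $f$ to width exactly $k$, and use them as patterns. Also fix $k-1$ variables, and add every pattern that assigns 1 to the extra cell and arbitrary values to those variables. The agreement of the block is then exactly $k-1+f$.

Take $K=\lceil18(m_0\ln n+2)\rceil$ independent blocks with law $\nu_y$. This scheme is $j$-private. Put $b=\lfloor n^{1/(2k)}\rfloor$. The vocabulary has size at most $K(2m_0b)^k$. This is at most $n$ when $n\ge\gamma^{-C}$, for large enough $C$ and small enough $\gamma_0$.

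By Hoeffding's inequality, the average of $f$ over the blocks is within $1/6$ of its mean, except with probability $2e^{-K/18}$. Condition each class on this event. The average part response, thresholded midway between its two unconditioned means, now has margin at least $1/(6\sqrt{km_0})\ge\gamma$.

The conditioning changes each $\operatorname{cor}_a(\phi)$ by at most $4e^{-K/18}\le n^{-m_0}\le b^{-j/2}$ in norm. Lemma 1(3) therefore gives
$$\mathbb E_a\|\operatorname{cor}_a(\phi)\|^2\le4b^{-j}\le n^{-\Omega_\delta(\gamma^{-2+\delta/2})}.$$
For small enough $\gamma_0$ this is at most $n^{-5\gamma^{-2+\delta}}$. ∎

**Theorem 4:**

*Proof.* (a) Apply the operators to all tuples from the vocabulary. This gives at most $Q\cdot n^{\log_nQ}=Q^2$ features. The list does not depend on the task, and it includes every feature obtainable from fragments. By Eq. 1 and Markov's inequality, each feature has $|\operatorname{cor}_a|>1/Q$ for at most a $Q^{-3}$ fraction of the tasks. A union bound proves the first claim.

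On the remaining tasks, balance gives
$$\mathbb E\Big[y\Big(\sum_iv_i\phi_i-\theta\Big)\Big]=\sum_iv_i\operatorname{cor}_a(\phi_i)\le\frac{\|v\|_1}Q .$$
The margin is at most this expectation, and the expected hinge loss is at least one minus it.

(b) Let $\phi$ be the feature map of the kernel. For a unit vector $v$, we have $\mathbb E[y(\langle v,\phi\rangle-\theta)]\le\|\operatorname{cor}_a(\phi)\|$. Apply Eq. 1 and Markov's inequality.

(c) Fix the generator's coins, and run it with all answers set to zero. This gives at most $Q$ operators that do not depend on the task. By (a), for all but a $1/Q$ fraction of the tasks, all their correlations round to zero. On such a task, induction on the rounds shows that the true run is the run with zero answers.

(d) Restrict the space to the finite set of windows that occur in the family, and give it the supremum norm. By Auerbach's lemma, it has a basis $\phi_1,\dots,\phi_N$ of norm one whose coordinate functionals also have norm one. Here $N$ is at most the original dimension.

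Let $F_a=\sum_i\beta_ih_{w_i}-\theta$ separate $D_a$ with margin $\gamma$. The space contains a function $G_a$ within $\gamma/2$ of $F_a+\theta$. Its norm, and hence each of its coordinates, is at most 2 in absolute value. Using balance,
$$\gamma/2\le\mathbb E_{D_a}[yG_a]\le2\sum_{i=1}^N|\operatorname{cor}_a(\phi_i)| .$$
Averaging over $a$ and applying Eq. 1 with the Cauchy–Schwarz inequality gives $\gamma/2\le2NQ^{-5/2}$. ∎

**Theorem 5:**

*Proof.* Take $\Sigma=\mathbb Z_2$, one block of $m$ cells, and the patterns $(\{i\},1)$, so that $k=1$. Let $\mu_+$ and $\mu_-$ be uniform on the strings of even and odd weight, respectively. This scheme is $m$-private. Since $(\mu_++\mu_-)/2$ is uniform, the table is uniform for every key. With $b=\lfloor n/2m\rfloor$, Lemma 1 bounds the window size by $n$ and gives the correlation bound.

For a key $(p,u)$ and $\sigma\in\mathbb Z_2^m$, the template of the key $(p,u+\sigma)$ has response $m^{-1/2}\mathbf 1[z\ne\sigma]$. Average these responses over the $2^{m-1}$ strings $\sigma$ of odd weight. The result is $m^{-1/2}$ on positive examples and $(1-2^{1-m})m^{-1/2}$ on negative ones. The midpoint threshold gives margin $2^{-m}/\sqrt m$. ∎
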